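# Max-Flow Problem of Strang's Type with Infinitely Many Sources and Sinks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The max-flow min-cut theorem of Ford and Fulkerson [3] has a version, stated by Strang [15], in which the source and the sink are replaced by a prescribed distribution $f$ of supplies and demands. Muku and Yamasaki [10] carried it over to locally finite infinite networks. They took both $f$ and the flows to be of finite support, so that nothing is sent through infinity. Our aim is to remove the restrictions on $f$ and on the network while still sending everything along finite paths.

Let $G=\{X,Y,K\}$ be a graph without self-loops, with node set $X$, arc set $Y$ and incidence function $K$. Unless otherwise stated, $G$ need not be countable, connected or locally finite. We write $L(X)$, $L^+(X)$ and $L_0(X)$ for the real, the non-negative and the finitely supported functions on $X$, and likewise for $Y$. For a function $g$, let $Sg$ be its support, $g^\pm$ its positive and negative parts, and $g(T)$ its sum over a set $T$. The characteristic function of $T$ is $\varphi_T$.

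Each arc $y$ gives two opposite *darts* $e,\bar e$, its two directions of traversal. A flow $w\in L(Y)$ is read on darts by $w(e)=w(y)=-w(\bar e)$, where $e$ points to the node $x$ with $K(x,y)=1$. For $A\subset X$, let $Q(A)$ be the set of arcs with exactly one end in $A$, and let $Q^+(A)$ and $Q^-(A)$ be the sets of darts leaving and entering $A$. A *capacity* is a non-negative real function $C$ on the darts. It is *symmetric* if $C(e)=C(\bar e)$ for all $e$, and then the common value is written $C(y)$.

Put $\partial w(x)=\sum_y K(x,y)w(y)$ when this series converges absolutely. Given $f\in L(X)$ with $f\ne0$, we say that $w$ is an *$f$-flow of strength* $I(w)=t$ if $\partial w=tf$. For a class $\mathbf F$ of $f$-flows, the max-flow problem is:

(1.1) Find $M(\mathbf F;C)=\sup\{I(w);\ w\in\mathbf F,\ w(e)\le C(e)\text{ for all darts }e\}$.

Under the condition

(1.2) $\qquad f\ne0,\quad |f|(X)<\infty,\quad f(X)=0,$

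the min-cut problem is:

(1.3) Find $M^*(f;C)=\inf\{C(Q^-(A))/f(A);\ A\subset X,\ f(A)>0\}$.

For symmetric $C$, this problem is posed in [10] under (1.2), but duality is proved there only for finitely supported $f$. Let $\mathbf F_0(f)$ be the class of finitely supported $f$-flows.

THEOREM 1.1 ([10; Theorem 3.5]). *Let $G$ be countable, connected and locally finite, let $C$ be symmetric, and let $f\in L_0(X)$ satisfy (1.2). Then $M(\mathbf F_0(f);C)=M^*(f;C)$, and the infimum in (1.3) is attained.*

If $Sf$ is infinite, every member of $\mathbf F_0(f)$ has strength $0$, so infinitely many paths must be allowed. A *path* will always be a finite, nonempty, directed sequence of darts without repeated nodes. A *path system* $\pi$ assigns a non-negative real weight to each path, and it is *finite* if $S\pi$ is finite. Let $\alpha_\pi(x)$, $\beta_\pi(x)$ and $\ell_\pi(e)$ be the total weights of the paths which start at $x$, end at $x$ and use $e$, respectively. For an arc $y$ with darts $e,\bar e$, put

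$$\ell_\pi(y)=\ell_\pi(e)+\ell_\pi(\bar e),\qquad w_\pi(e)=\ell_\pi(e)-\ell_\pi(\bar e),$$

the latter when $\ell_\pi(y)<\infty$. We call $\pi$ *one-way* if $\min\{\ell_\pi(e),\ell_\pi(\bar e)\}=0$ for all $e$. We call it an *$f$-routing of strength* $t\ge0$ if

$$\alpha_\pi=tf^-,\qquad \beta_\pi=tf^+ .$$

Under (1.2) an $f$-routing has finite total weight, so $w_\pi$ is an $f$-flow of the same strength. Let $\mathbf F_1(f)$ be the class of flows $w_\pi$ given by one-way $f$-routings. These are the $f$-flows which are sums, without cancellation, of flows along finite paths from sources to sinks. Our first result is the following.

THEOREM 1.2. *Let $G$ be any graph and $C$ any capacity, and let $f$ satisfy (1.2). Then $M(\mathbf F_1(f);C)=M^*(f;C)$.*

For symmetric capacities we can also drop (1.2), provided that an arc may be shared by traffic in both directions. The problem is then:

(1.4) Find $\tilde M(f;C)=\sup\{t;\ \text{some $f$-routing $\pi$ of strength $t$ has }\ell_\pi(y)\le C(y)\text{ on }Y\}$.

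If $G$ is locally finite, such a routing gives an $f$-flow $w_\pi$ of strength $t$ with $|w_\pi|\le C$.

To state the dual problem, we extend the notion of sum. For $g\ge0$, let $g[T]=g(T)$ if this is finite, and otherwise let $g[T]$ be the infinite cardinal $|T\cap Sg|$. A sum of two terms, one of them infinite, is the larger term, and a positive real factor does not change an infinite cardinal. Define

$$\Delta(A)=\begin{cases}|f(A)|&\text{if } f^+[A]\text{ and }f^-[A]\text{ are finite},\\ 0&\text{if they are infinite and equal},\\ \max\{f^+[A],f^-[A]\}&\text{otherwise.}\end{cases}$$

If $c$ or $d$ is infinite, let $c/d$ mean $\infty$ when $c\ge d$ and $0$ when $c<d$. The dual problem is:

(1.5) Find $\tilde M^*(f;C)=\inf\{C[Q(A)]/\Delta(A);\ A\subset X,\ \Delta(A)\neq0\}$.

Under (1.2) this is Problem (1.3). On a countable graph it is Strang's quotient with the conventions $\infty-\infty=0$ and $\infty/\infty=\infty$.

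THEOREM 1.3. *Let $G$ be any graph, $C$ a symmetric capacity and $f\ne0$ any real function on $X$. Then $\tilde M(f;C)=\tilde M^*(f;C)$.*

THEOREM 1.4. *In the situation of Theorem 1.3, let $f$ and $C$ be integer valued and let $\tilde M^*(f;C)\ge1$. Then there is an integer valued $f$-routing $\pi$ of strength $1$ with $\ell_\pi\le C+2\varphi_{SC}$ on $Y$.*

The examples of Section 6 show the limits of these results. Without summability, one-way routings do not suffice and the symmetry of $C$ cannot be omitted. The constant $2$ is best possible. Optimal routings and optimal cuts need not exist.

We now compare with earlier work. Feasibility theorems of Gale's type for certain infinite networks are given in [11] and [13]. They concern functions on arcs rather than finite paths. Lovász [8] treats supplies, demands and capacities given by finite measures, which in a discrete network means finite total capacity. For integer data, the theorem of Aharoni and Berger [1] provides finite paths, with a structural certificate in place of a cut formula.

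The closest work is that of Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [2]. They proved that every countable network with one source and one sink has a flow and a cut satisfying complementary slackness. Their flow may escape to infinity, and they showed that sums of flows along finite paths need not attain the supremum of their values. For this reason Theorem 1.2 is not obtained by adjoining a common source and sink. One would need a *maximum* flow along finite paths in the enlarged network, since a nearly maximal one may leave infinitely many terminals unserved. As far as we know, Theorems 1.2 and 1.3 are new even for countable, locally finite networks.

Section 2 contains the main tool for Theorem 1.2, a rerouting estimate which does not depend on the size of the network. Theorem 1.2 is proved in Section 3, and Theorems 1.3 and 1.4 in Sections 4 and 5, where the ideas taken from earlier papers are indicated. Section 7 extends the results of [10] on extremal width to all $f$ satisfying (1.2).

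## 2. Rerouting on a finite network

We write $\|\cdot\|$ for the $\ell^1$-norm and $P_a$ for the set of paths starting at $a$. For $w\in L_0(Y)$ and $A\subset X$,

(2.1) $\qquad \partial w(A)=w(Q^-(A))=-w(Q^+(A)),\qquad |\partial w(A)|\le\|\partial w\|/2,$

the inequality holding because $\partial w(X)=0$. A path system $\pi$ is *carried by* $w$ if $\ell_\pi(e)\le w(e)^+$ for all darts $e$. Such a system is one-way. We use the standard decomposition of a finite flow into paths and cycles [3] in the following form.

LEMMA 2.1. *Every $w\in L_0(Y)$ carries a finite path system $\pi$ with $\alpha_\pi=(\partial w)^-$ and $\beta_\pi=(\partial w)^+$.*

When supplies and demands change slightly, an augmenting path of small weight may run against arbitrarily many old paths and break them all. The next lemma shows that a small overload prevents this.

LEMMA 2.2. *Let $\pi$ be a finite one-way path system, $v=w_\pi$, $w\in L_0(Y)$, $\eta=\|\partial w-\partial v\|$ and $0<\varepsilon<1$. There exist $w'\in L_0(Y)$ and a path system $\sigma\le\pi$ carried by $w'$ such that*

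(a) *$\partial w'=\partial w$, and $w'(e)\le\max\{w(e),(1+\varepsilon)\ell_\pi(e)\}$ for all darts $e$;*

(b) *$(\pi-\sigma)(P_a)\le\varepsilon\alpha_\pi(a)+\eta/\varepsilon$ for all $a\in X$.*

PROOF. Consider the functions $z\in L(Y)$ such that $\partial z=\partial w-\partial v$ and

$$z(e)\le\max\{w(e)-v(e),\ \varepsilon|v(e)|\}\quad\text{for all darts }e.$$

They vanish outside the finite set $Sv\cup Sw$, and they form a compact set containing $w-v$. Choose one which minimizes

$$\Phi(z)=\sum_{y\in Y}\bigl(|z(y)|-\varepsilon|v(y)|\bigr)^+,$$

and put $w'=v+z$. Since $\ell_\pi(e)=v(e)^+$, (a) holds.

Call a dart $e$ *free* if $z(e)<\varepsilon|v(e)|$, and *heavy* if $z(e)>\varepsilon|v(e)|$. We claim:

(2.2) If $e$ is heavy, no path of free darts leads from the initial node of $e$ to its terminal node.

Indeed, $\bar e$ is free, and such a path together with $\bar e$ would be a directed cycle of free darts on distinct arcs. Increase $z$ along this cycle by an amount so small that its darts remain free. The constraints are preserved, no term of $\Phi$ increases, and the term belonging to $e$ decreases. This contradicts the choice of $z$.

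Let $\mathcal D$ be the set of paths containing an arc $y$ with $|z(y)|>\varepsilon|v(y)|$. Put $\sigma=0$ on $\mathcal D$ and $\sigma=(1-\varepsilon)\pi$ elsewhere. If $\ell_\sigma(e)>0$, then $v(e)=\ell_\pi(e)$ and $|z(e)|\le\varepsilon v(e)$, so that $w'(e)\ge(1-\varepsilon)\ell_\pi(e)\ge\ell_\sigma(e)$. Thus $w'$ carries $\sigma$.

Fix $a\in X$. Let $U$ be the set of nodes which can be reached from $a$ along free darts, and $U'$ the set of nodes from which $a$ can be so reached. Both contain $a$. No dart of $Q^+(U)$ or of $Q^-(U')$ is free, so (2.1) gives

$$\varepsilon\sum_{y\in Q(U)}|v(y)|\le z(Q^+(U))\le\frac\eta2,\qquad \varepsilon\sum_{y\in Q(U')}|v(y)|\le z(Q^-(U'))\le\frac\eta2 .$$

By (2.2), no heavy dart has both ends in $U\cap U'$. Hence every path in $\mathcal D\cap P_a$ leaves $U\cap U'$ and contains an arc of $Q(U)\cup Q(U')$. Since $\ell_\pi(y)=|v(y)|$, we get $\pi(\mathcal D\cap P_a)\le\eta/\varepsilon$, and (b) follows. ∎

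LEMMA 2.3. *In the situation of Lemma 2.2, suppose that $\alpha_\pi=(\partial v)^-$ and $\beta_\pi=(\partial v)^+$. Then there is a finite one-way path system $\pi'$ with $\alpha_{\pi'}=(\partial w)^-$ and $\beta_{\pi'}=(\partial w)^+$ such that, for all darts $e$ and nodes $a$,*

$$\ell_{\pi'}(e)\le\max\{w(e),(1+\varepsilon)\ell_\pi(e)\},\qquad |\pi'-\pi|(P_a)\le2\varepsilon\alpha_\pi(a)+5\eta/\varepsilon .$$

PROOF. Put $\alpha=(\partial w)^-$ and $\beta=(\partial w)^+$, so that $\|\alpha-\alpha_\pi\|+\|\beta-\beta_\pi\|=\eta$. Take $w'$ and $\sigma$ from Lemma 2.2. By removing weight at most $\eta$ in total, first at the starting nodes and then at the end nodes, we obtain $\sigma'\le\sigma$ with $\alpha_{\sigma'}\le\alpha$ and $\beta_{\sigma'}\le\beta$.

Let $w''=w'-w_{\sigma'}$. Since $w'$ carries $\sigma'$, we have

$$w''(e)^+=w'(e)^+-\ell_{\sigma'}(e),\qquad \partial w''=(\beta-\beta_{\sigma'})-(\alpha-\alpha_{\sigma'}).$$

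The two functions in parentheses are non-negative and have disjoint supports. Apply Lemma 2.1 to $w''$ to get a system $\tau$, and put $\pi'=\sigma'+\tau$. Then $\alpha_{\pi'}=\alpha$, $\beta_{\pi'}=\beta$, and $w'$ carries $\pi'$. So $\pi'$ is one-way and satisfies the first inequality. The second follows from

$$(\pi-\sigma')(P_a)\le\varepsilon\alpha_\pi(a)+\eta/\varepsilon+\eta,\qquad \tau(P_a)=\alpha(a)-\alpha_{\sigma'}(a)\le(\pi-\sigma')(P_a)+\eta .\quad∎$$

The passage from an infinite network to a finite one rests on the following form of the exhaustion argument in [10; Section 3].

LEMMA 2.4. *Let $g$ be a capacity, let $\mu,\nu\in L^+(X)$ have disjoint supports, and let $m\ge0$ be a real number such that*

(2.3) $\qquad \mu(X-A)+g(Q^+(A))+\nu(A)>m\quad$ *for all $A\subset X$.*

*Then there is a finite path system $\pi$ of total weight $m$ with $\alpha_\pi\le\mu$, $\beta_\pi\le\nu$ and $\ell_\pi(e)\le g(e)$ for all darts $e$.*

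PROOF. Identify the subsets of $X$ with the points of the compact space $\{0,1\}^X$. For a finite subgraph $G'$, consider the sets $A$ for which (2.3) holds with all sums restricted to $G'$. They form an open set, which grows with $G'$, and these open sets cover the space. Hence one $G'$ serves for all $A$.

Regard the darts of $G'$ as directed arcs with capacities $g$. Join a new source to each node $x$ of $G'$ with capacity $\mu(x)$, and join $x$ to a new sink with capacity $\nu(x)$. Every cut between the new nodes has capacity greater than $m$, so the theorem of Ford and Fulkerson gives a flow of value $m$. Decompose it into paths and cycles, and discard the cycles and the two new nodes. ∎

## 3. Max-flow min-cut theorem for a summable function

PROOF OF THEOREM 1.2. Let $\pi$ be a one-way $f$-routing of strength $t$ with $w_\pi\le C$. Then $\ell_\pi(e)\le C(e)$ for all darts. The number $tf(A)=\beta_\pi(A)-\alpha_\pi(A)$ is at most the weight of the paths which start outside $A$ and end in $A$, and hence at most $C(Q^-(A))$. Thus $M(\mathbf F_1(f);C)\le M^*(f;C)$.

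Conversely, let $0<t<t'<M^*(f;C)$, and put $\mu=t'f^-$ and $\nu=t'f^+$. For every $A\subset X$,

$$C(Q^+(A))=C(Q^-(X-A))\ge t'f(X-A)=\mu(A)-\nu(A).$$

So (2.3) holds with $g=C$ whenever $0\le m<\mu(X)=\nu(X)$. The flows of the systems given by Lemma 2.4 furnish $w_n\in L_0(Y)$, $n\ge1$, such that

$$w_n(e)\le C(e),\qquad(\partial w_n)^-\le\mu,\qquad\|\partial w_n-t'f\|\le4^{-n}.$$

Choose $0<\delta<1$ with $\exp\delta\le t'/t$, and put $\varepsilon_n=2^{-n}\delta$. Let $\pi_1$ be given by Lemma 2.1 for $w_1$. Given $\pi_n$, let $\pi_{n+1}$ be given by Lemma 2.3 for $\pi_n$, $w_{n+1}$ and $\varepsilon_n$. By induction, $\pi_n$ is one-way and

$$\alpha_{\pi_n}=(\partial w_n)^-,\qquad\beta_{\pi_n}=(\partial w_n)^+,\qquad\ell_{\pi_n}(e)\le C(e)\prod_{j<n}(1+\varepsilon_j)\le\frac{t'}{t}\,C(e).$$

At the $n$-th step $\eta\le2\cdot4^{-n}$, so for every node $a$,

$$|\pi_{n+1}-\pi_n|(P_a)\le2^{-n}\bigl(2\delta\mu(a)+10/\delta\bigr).$$

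Hence $\pi_n$ converges pointwise to a path system $\pi$, and $|\pi_n-\pi|(P_a)\to0$ for each $a$. Since $|\pi_n-\pi|(P_a)\le2\mu(a)$ and $\mu$ is summable, dominated convergence gives $\|\pi_n-\pi\|\to0$.

It follows that $\alpha_\pi=\mu$, $\beta_\pi=\nu$ and $\ell_\pi(e)=\lim_n\ell_{\pi_n}(e)$. In particular $\pi$ is one-way. Therefore $(t/t')w_\pi$ belongs to $\mathbf F_1(f)$, has strength $t$, and is feasible for (1.1). ∎

REMARK 3.1. Let $f\in L_0(X)$ satisfy (1.2). Then $M(\mathbf F_0(f);C)\le M(\mathbf F_1(f);C)$ by Lemma 2.1. Conversely, take a one-way $f$-routing and $0<s<1$. For each of the finitely many source-sink pairs, keep finitely many of its paths, with weights reduced so that their sum is exactly $s$ times the original sum. The result is a finite routing of $s$ times the original strength, so the two values agree. Moreover, the quotient in (1.3) is lower semicontinuous on the compact set $\{A;\ f(A)>0\}$, so an optimal cut exists. Thus Theorem 1.2 yields Theorem 1.1, for every graph and every capacity.

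## 4. Routings for an arbitrary function on a countable network

In this section and the next, $C$ is symmetric, and $f=0$ is permitted. We call the pair $(C,f)$ *admissible* if

(4.1) $\qquad f^-[A]\le f^+[A]+C[Q(A)]\quad$ and $\quad f^+[A]\le f^-[A]+C[Q(A)]\quad$ for all $A\subset X$.

LEMMA 4.1. *Let $G$ be any graph, $f\neq0$ and $0<t<\infty$. Then $(C,tf)$ is admissible if and only if $t\le\tilde M^*(f;C)$. Moreover $\tilde M(f;C)\le\tilde M^*(f;C)$.*

PROOF. In each of the three cases in the definition of $\Delta(A)$, the two inequalities (4.1) for $tf$ are together equivalent to $t\Delta(A)\le C[Q(A)]$. This gives the first assertion.

An extended sum is unchanged when its terms are collected into groups with finite sums, because each such group has countable support. Let $\pi$ be feasible for (1.4) with strength $t>0$. A path starting in $A$ either ends in $A$ or meets $Q(A)$. Group the paths of the first kind by their end nodes, and the others by their first arcs in $Q(A)$. This gives $tf^-[A]\le tf^+[A]+C[Q(A)]$. The other inequality follows by reversing the paths. Hence $t\le\tilde M^*(f;C)$. ∎

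For the rest of this section $G$ is countable, so that (4.1) may be read with ordinary sums in $[0,\infty]$. Put

$$\mathcal S=\{A\subset X;\ |f|(A)+C(Q(A))<\infty\}.$$

We first find a function with the correct flux into every member of $\mathcal S$. It is an analogue of the finite-cut-respecting flows of [2]. The method, contraction followed by compactness, is familiar for flows respecting finite cuts (cf. [9]).

LEMMA 4.2. *If $(C,f)$ is admissible, there is $w\in L(Y)$ with $|w|\le C$ and $w(Q^-(A))=f(A)$ for all $A\in\mathcal S$. If $C$ and $f$ are integer valued, $w$ can be taken integer valued.*

PROOF. The functions $w$ with $|w|\le C$ form a compact set under pointwise convergence, and so do the integer valued ones. For $A\in\mathcal S$ the series $w(Q^-(A))$ converges uniformly on this set, so it is continuous in $w$. It therefore suffices to satisfy the equations for finitely many sets $A_1,\dots,A_k\in\mathcal S$.

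The family $\mathcal S$ is closed under finite unions, finite intersections and differences. Let $B_1,\dots,B_n\in\mathcal S$ be the atoms into which the $A_i$ divide their union, and let $B_0$ be the rest of $X$. On the nodes $0,\dots,n$, join $i$ and $j$ by an arc whose capacity $c_{ij}<\infty$ is the total capacity of the arcs between $B_i$ and $B_j$. Put $d(j)=f(B_j)$ for $j\ge1$, and $d(0)=-\sum_{j\ge1}d(j)$. By (4.1), $|d(J)|\le c(Q(J))$ for every set $J$ avoiding $0$, and by complementation for every $J$.

Gale's theorem ([4], [3]) states that, on a finite network, these inequalities for a function $d$ of total sum $0$ imply the existence of $v$ with $\partial v=d$ and $|v|\le c$, integer valued if $c$ and $d$ are. Distribute the value of $v$ between $i$ and $j$ over the arcs between $B_i$ and $B_j$, within their capacities, using integers in the integer case. Put $w=0$ on all other arcs. Then the equations hold for $A_1,\dots,A_k$. ∎

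The next lemma is a weighted form of the greedy argument for decomposing countable graphs and digraphs into cycles (see Nash-Williams [12] and Joó [6]). For integer data it also follows from [6].

LEMMA 4.3. *Let $g$ be a capacity, not necessarily symmetric, and let $\mu,\nu\in L^+(X)$ have disjoint supports. Suppose that*

(4.2) $\qquad\mu(A)+g(Q^-(A))=\nu(A)+g(Q^+(A))\quad$ *in $[0,\infty]$, for all $A\subset X$.*

*Then there is a path system $\pi$ with $\alpha_\pi=\mu$, $\beta_\pi=\nu$ and $\ell_\pi(e)\le g(e)$ for all darts $e$. It can be taken integer valued if $\mu,\nu,g$ are.*

PROOF. For any finite path system $\sigma$, the triple $(\alpha_\sigma,\beta_\sigma,\ell_\sigma)$ satisfies (4.2) with finite sums. If this triple is dominated by $(\mu,\nu,g)$, we may therefore subtract it and keep (4.2).

Let $\mu(a)>0$. By (4.2), $\nu(A)+g(Q^+(A))\ge\mu(a)$ whenever $a\in A$. So Lemma 2.4 applies to $\mu(a)\varphi_{\{a\}}$, $\nu$, $g$ and $m=\mu(a)/2$, and subtracting the resulting system halves $\mu(a)$. In the integer case we subtract instead one path of that system with weight $1$, which lowers $\mu(a)$ by $1$. A node with $\nu(a)>0$ is treated in the same way, with directions reversed.

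Perform these steps along a sequence in which every node occurs infinitely often. The remainders of $\mu$ and $\nu$ tend to $0$ at every node. The sum of the subtracted systems is the required $\pi$. ∎

LEMMA 4.4. *Let $G$ be countable and $(C,f)$ admissible.*

(a) *For every $\varepsilon>0$ there is an $f$-routing $\pi$ of strength $1$ with $\ell_\pi\le(1+\varepsilon)C$ on $Y$.*

(b) *If $C$ and $f$ are integer valued, there is an integer valued $f$-routing $\pi$ of strength $1$ with $\ell_\pi\le C+2\varphi_{SC}$ on $Y$.*

PROOF. Take $w$ from Lemma 4.2. Put $E=\varepsilon C/2$ in case (a) and $E=\varphi_{SC}$ in case (b). For each dart $e$ of an arc $y$, define $g(e)=w(e)^++E(y)$. We verify (4.2) for $\mu=f^-$ and $\nu=f^+$.

If $A\in\mathcal S$, all the sums are finite and $g(Q^-(A))-g(Q^+(A))=w(Q^-(A))=f(A)$. If $C(Q(A))=\infty$, then $E(Q(A))=\infty$, so both sides of (4.2) are infinite. In the remaining case $C(Q(A))<\infty$ and $|f|(A)=\infty$. Then (4.1) forces $f^+(A)=f^-(A)=\infty$, and both sides are again infinite.

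Lemma 4.3 now gives a routing with $\ell_\pi(y)\le|w(y)|+2E(y)$. ∎

## 5. Max-flow min-cut theorem on an arbitrary network

We shall split an admissible pair into admissible pairs with countable supports. The model for this is Laviolette's bond-faithful decomposition [7], and we use elementary submodels in the manner of Soukup [14] and Joó [6].

Fix a sufficiently large regular cardinal $\theta$, and let $H_\theta$ be the collection of sets of hereditary cardinality less than $\theta$. By a *model* we mean an elementary submodel $\mathcal M$ of $(H_\theta,\in)$ such that $G\in\mathcal M$ and the cardinal $\lambda=|\mathcal M|$ is a subset of $\mathcal M$. Every $T\in\mathcal M$ has an enumeration by $|T|$ which belongs to $\mathcal M$. Hence:

(5.1) If $T\in\mathcal M$ and $|T|\le\lambda$, then $T\subset\mathcal M$. If $T\in\mathcal M$ and $|T|>\lambda$, then $|T\cap\mathcal M|=\lambda$.

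Put $C_{\mathcal M}=C\varphi_{Y\cap\mathcal M}$ and $f_{\mathcal M}=f\varphi_{X\cap\mathcal M}$.

LEMMA 5.1. *Let $(C,f)$ be admissible, and let $\mathcal M$ be a model with $C,f\in\mathcal M$. Then $(C_{\mathcal M},f_{\mathcal M})$ and $(C-C_{\mathcal M},f-f_{\mathcal M})$ are admissible.*

PROOF. Since $f$ may be replaced by $-f$, it suffices to check the first inequality of (4.1).

Form a graph $\Gamma$ on $X$ and one new node $o$. Its arcs are those of $SC$, with their capacities, and an arc $xo$ of capacity $f^+(x)$ for each $x\in Sf^+$. We construct it definably from $G,C,f$. Then $\Gamma,o\in\mathcal M$, and the arc $xo$ belongs to $\mathcal M$ exactly when $x$ does. Call an arc of $\Gamma$ *inner* if it belongs to $\mathcal M$, and *outer* otherwise. Both ends of an inner arc lie in $\mathcal M$. The node sets of the components which remain after deleting the inner arcs will be called *blocks*.

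For $A\subset X$, let $c(A)$, $c'(A)$ and $c''(A)$ be the extended sums of the capacities of all arcs, the inner arcs and the outer arcs in the cut of $A$ in $\Gamma$. Then $c=c'+c''$ and $c'\le\lambda$. Also $c(A)\le\lambda$ if and only if this cut has at most $\lambda$ arcs. We know that $f^-[A]\le c(A)$ for all $A\subset X$, and we must prove

(5.2) $\qquad f^-[A\cap\mathcal M]\le c'(A),$

(5.3) $\qquad f^-[A-\mathcal M]\le c''(A).$

Let $\hat A$ be the union of the blocks which meet $A\cap\mathcal M$.

For (5.2) we may assume $c'(A)<\lambda$. Let $x\in A\cap\mathcal M$, and let $x'\in\mathcal M$ be a node of $\Gamma$ outside $A$. By elementarity, there is a maximal family $\mathcal F\in\mathcal M$ of arc-disjoint paths from $x$ to $x'$ in $\Gamma$. Suppose $|\mathcal F|>\lambda$. Then for some $n$, more than $\lambda$ of these paths have all their capacities at least $1/n$. This subfamily belongs to $\mathcal M$, so by (5.1) it has $\lambda$ members consisting of inner arcs. Each of them crosses the cut of $A$, whence $c'(A)\ge\lambda$, a contradiction.

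Thus $|\mathcal F|\le\lambda$, and all arcs of its members are inner. By maximality, $x$ and $x'$ lie in different blocks. It follows that $o\notin\hat A$ and $\hat A\cap\mathcal M=A\cap\mathcal M$. Since $c''(\hat A)=0$, we obtain

$$f^-[A\cap\mathcal M]\le f^-[\hat A]\le c(\hat A)=c'(\hat A)=c'(A).$$

We turn to (5.3). If $c''(A)>\lambda$, then $c''(A)=c(A)$ and there is nothing to prove. So assume $c''(A)\le\lambda$, which gives $c(A)\le\lambda$. Let $x\in A\cap\mathcal M$. By elementarity, choose $B\in\mathcal M$ whose cut in $\Gamma$ has the least cardinality among all sets with $x\in B\subset X$. Comparison with $A$ shows that $c(B)\le\lambda$. By (5.1) the cut of $B$ consists of inner arcs, so $B$ contains the block of $x$. Moreover $f^-[B]\le c(B)\le\lambda$, so $B\cap Sf^-\subset\mathcal M$, again by (5.1).

Consequently $\hat A\cap Sf^-\subset\mathcal M$. The set $A_0=A-\hat A$ is disjoint from $\mathcal M$, and no outer arc joins it to $\hat A$. Therefore

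$$f^-[A-\mathcal M]=f^-[A_0]\le c(A_0)=c''(A_0)\le c''(A).\quad∎$$

LEMMA 5.2. *Lemma 4.4 holds for every graph $G$.*

PROOF. We use induction on $\kappa=|SC|+|Sf|$. If $\kappa$ is countable, apply Lemma 4.4 to a countable subgraph containing $SC$ and $Sf$.

Let $\kappa$ be uncountable. By the Löwenheim–Skolem theorem there is an increasing chain of models $\mathcal M_\xi$, $\xi<\kappa$, continuous at limit ordinals, whose union contains $SC\cup Sf$ and which satisfies

$$C,f\in\mathcal M_0,\qquad\xi\subset\mathcal M_\xi,\qquad|\mathcal M_\xi|=|\xi|+\aleph_0,\qquad\mathcal M_\xi\in\mathcal M_{\xi+1}.$$

Write $C_\xi,f_\xi$ for $C_{\mathcal M_\xi},f_{\mathcal M_\xi}$. By Lemma 5.1, the pairs $(C_0,f_0)$ and $(C-C_\xi,f-f_\xi)$ are admissible. The latter belongs to $\mathcal M_{\xi+1}$, so a second application shows that $(C_{\xi+1}-C_\xi,\,f_{\xi+1}-f_\xi)$ is admissible.

By continuity of the chain, the supports of these differences and of $(C_0,f_0)$ partition $SC$ and $Sf$. Each has cardinality less than $\kappa$. Apply the induction hypothesis to each pair, with the same $\varepsilon$ in case (a), and add the routings. ∎

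PROOF OF THEOREMS 1.3 AND 1.4. Let $0<t<t'<\tilde M^*(f;C)$. By Lemma 4.1, $(C,t'f)$ is admissible. Lemma 5.2 gives an $f$-routing $\pi$ of strength $t'$ with $\ell_\pi\le(t'/t)C$ on $Y$. Then $(t/t')\pi$ is feasible for (1.4) and has strength $t$. Together with Lemma 4.1, this proves Theorem 1.3. If $\tilde M^*(f;C)\ge1$, then $(C,f)$ itself is admissible, and case (b) of Lemma 5.2 gives Theorem 1.4. ∎

## 6. Examples

EXAMPLE 6.1. Take a ray $x_0x_1x_2\cdots$, and for $n\ge1$ add nodes $a_n,b_n$ and arcs $x_nb_n$, $b_na_n$. Let $C=1$. Given $0<s_n\le1$ with $\sum s_n=\infty$, put $f(x_0)=-1$, $f(a_n)=-s_n$, $f(b_n)=s_n$, and $f=0$ elsewhere.

A set whose cut has finite capacity is finite or cofinite, and cofinite sets have $\Delta=0$. Sending $1$ along the ray and $s_n$ from $a_n$ to $b_n$ shows that $|f(A)|\le C(Q(A))$ for finite $A$, with equality for $A=\{x_0\}$. Thus $\tilde M^*(f;C)=1$.

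Since $f(a_n)+f(b_n)=0$, every $f$-routing uses the two darts of $x_nb_n$ equally. A one-way routing therefore avoids all these arcs, and its strength is $0$. So on a locally finite tree, one-way routings may already fail for an $f$ which lies in $\ell^p$ for every $p>1$.

EXAMPLE 6.2. In Example 6.1, contract the ray to the node $x_0$. A set with a finite cut is now cofinite, or is finite and avoids $x_0$, so $\tilde M^*(f;C)\ge1$. But every $f$-flow vanishes on all arcs $x_0b_n$ and has strength $0$. This is why Theorem 1.3 is stated for routings.

Now give capacity $1$ only to the darts pointing to the nodes $b_n$, and capacity $0$ to the others. This is a weighted form of M. Hall's example [5]. For every $A$,

$$f^-(A)\le f^+(A)+C(Q^+(A)),\qquad f^+(A)\le f^-(A)+C(Q^-(A)).$$

Indeed, the first right-hand side is infinite if $x_0\in A$, and all other cases are checked on each pair $a_n,b_n$ separately. Yet no routing of positive strength respects these capacities, because $a_n$ alone must fill $b_n$. So the directed analogue of Theorem 1.3 is false.

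EXAMPLE 6.3. Take a ray $x_1x_2\cdots$ with $C(x_nx_{n+1})=n$, and add arcs $x_na_n$ and $a_nb_n$ of capacity $1$. Put $f(a_n)=-2$, $f(b_n)=1$ and $f(x_n)=0$. Send $1$ from $a_n$ to each of its neighbours, and $n$ from $x_n$ to $x_{n+1}$. As in Example 6.1 we find $\tilde M^*(f;C)=1$, the set $\{a_1\}$ being optimal.

In any routing of strength $1$, the load from $a_n$ to $x_n$ exceeds the opposite load by exactly $1$. Paths entering the ray must leave it, so the opposite load is positive for some $n$. The total load on that arc exceeds $1$, and it is at least $3$ for an integer routing. Thus (1.4) has no optimal solution, and the constant $2$ in Theorem 1.4 cannot be lowered. For non-attainment with one source and one sink, see [2].

EXAMPLE 6.4. On a ray $x_0x_1\cdots$, put $f(x_0)=-1$ and $f(x_n)=2^{-n}$ for $n\ge1$. Let $y_n=x_nx_{n+1}$ have capacity $2^{-n}(n+2)/(n+1)$. Then (1.2) holds, and for every nonempty proper subset $A$ of $X$,

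$$|f(A)|\le\sum_{y_n\in Q(A)}2^{-n}<C(Q(A)).$$

The tails of the ray show that $M^*(f;C)=1$. Hence (1.3) has no optimal solution.

## 7. Extremal width for a summable function

Let $r$ be a strictly positive function on $Y$. Put $\langle u,f\rangle=\sum_xu(x)f(x)$ and

$$H(w)=\sum_{y\in Y}r(y)w(y)^2,\qquad D(u)=\sum_{y\in Y}r(y)^{-1}\Bigl(\sum_{x\in X}K(x,y)u(x)\Bigr)^2 .$$

Under (1.2) we consider three problems, of which the second defines the reciprocal of the extremal width:

(7.1) Find $d^*(f)=\inf\{H(w);\ w\in\mathbf F_1(f),\ I(w)=1\}$;

(7.2) Find $h(f)=\inf\{H(W);\ W\in L^+(Y),\ M^*(f;W)\ge1\}$;

(7.3) Find $d(f)=\inf\{D(u);\ u\in L(X)\text{ bounded},\ \langle u,f\rangle=1\}$.

THEOREM 7.1. *For any graph $G$ and any $f$ satisfying (1.2), $d^*(f)=h(f)=1/d(f)$ in $[0,\infty]$.*

PROOF. Let $w=w_\pi$ and $u$ be feasible for (7.1) and (7.3), where $\pi$ is a one-way $f$-routing. Summing the increments of $u$ along the paths of $\pi$, we get

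$$1=\langle u,f\rangle\le\sum_y|w(y)|\,\Bigl|\sum_xK(x,y)u(x)\Bigr|\le H(w)^{1/2}D(u)^{1/2}.$$

Hence $1/d(f)\le d^*(f)$.

Let $W$ be feasible for (7.2) and let $0<t<1$. Theorem 1.2 gives $w\in\mathbf F_1(f)$ of strength $t$ with $|w|\le W$, so $d^*(f)\le H(W)/t^2$. Hence $d^*(f)\le h(f)$. These two steps follow [10; Section 4].

Finally, suppose $d(f)>0$, and take $k>0$ with $k^2>1/d(f)$. For every bounded $u$,

$$\sup\{\langle u,\partial w\rangle;\ w\in L_0(Y),\ H(w)\le k^2\}=kD(u)^{1/2}\ge\langle u,f\rangle .$$

By the Hahn–Banach theorem in $\ell^1(X)$, there are $w_n\in L_0(Y)$ with $H(w_n)\le k^2$ and $\|\partial w_n-f\|\to0$. By the Banach–Saks theorem, after passing to averages of a subsequence, we may assume that $w_n$ converges to some $w$ in the Hilbert norm $H^{1/2}$. Given $\varepsilon>0$, pass to a further subsequence with $\sum_nH(w_n-w)^{1/2}\le\varepsilon$, and put $W=|w|+\sum_n|w_n-w|$. Then $H(W)\le(k+\varepsilon)^2$ and $|w_n|\le W$. By (2.1),

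$$|f(A)|=\lim_n|\partial w_n(A)|\le W(Q(A))\quad\text{for all }A\subset X.$$

So $W$ is feasible for (7.2), and $h(f)\le1/d(f)$ follows. ∎

For finitely supported $f$ on a connected, locally finite network, the corresponding relations are Theorems 4.1 and 4.2 of [10].
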